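# The Approximation Threshold for Facility Location and Production Planning with Nearly Seasonal Demands

Claude

*Autonomous unpublished manuscript*

**We study metric uncapacitated facility location in which each facility serves its customers over a finite horizon, at concave production and holding costs. Romeijn, Sharkey, Shen, and Zhang gave a 1.52-approximation algorithm for customers that all have exactly the same seasonal pattern. Recent work on facility location lowers this factor to $\alpha_*+\epsilon$, where $\alpha_*\approx1.463$. We allow the patterns to differ: the share of a customer's demand that falls in a given period may vary across customers by a factor of $\rho$. For all fixed $\rho\ge1$ and $\epsilon>0$, we give a deterministic polynomial-time $(\Gamma(\rho)+\epsilon)$-approximation algorithm, where $\Gamma(\rho)$ solves $\Gamma=1+\max\{2,\rho-1\}e^{-\Gamma}$. We also show that no factor below $\Gamma(\rho)$ is achievable unless $P=NP$. In particular, the factor $\alpha_*+\epsilon$ holds for every $\rho\le3$, and the constant 3 is best possible unless $P=NP$. The algorithm combines a sampling argument for lot-sizing with a rounding procedure that needs only a one-sided form of the triangle inequality.**

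**Keywords:** facility location; production planning; approximation algorithms; hardness of approximation

## 1. INTRODUCTION

The cost of operating a plant depends on when its customers need their goods as well as on how much they need. Romeijn et al. [17] captured this in the *uncapacitated facility location and production planning* (UFLPP) problem. They showed that it is as hard to approximate as set cover for general demands, and that it has a 1.52-approximation algorithm when all demand vectors are proportional. Exact proportionality is a strong requirement, since changing one demand in one period can destroy it. In this article, we determine how the best achievable factor depends on the deviation from proportionality.

The problem has $m$ facilities, $n$ customers, and $T$ periods. Customer $j$ requires $d_{jt}$ units in period $t$, with total $d_j=\sum_t d_{jt}>0$. Opening facility $i$ costs $f_i$, and shipping a unit from $i$ to $j$ costs $c_{ij}$. These data are nonnegative and rational, and the connection costs are metric: $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$. The production and holding cost functions $P_{it}$ and $H_{it}$ are concave, nondecreasing, zero at zero, and computable in polynomial time. They may include setup costs. Meeting a demand vector $w\in\mathbb R_+^T$ at facility $i$ costs

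$$g_i(w)=\min\Big\{\sum_{t=1}^T\big(P_{it}(p_t)+H_{it}(I_t)\big):\ I_{t-1}+p_t=w_t+I_t,\ I_0=0,\ p,I\ge0\Big\}.$$

Let $\sigma_j=(d_{j1},\dots,d_{jT})/d_j$ be the *pattern* of customer $j$. The UFLPP problem asks for a partition $A_1,\dots,A_m$ of the customers that minimizes

$$\sum_{i:A_i\ne\emptyset}\Big(f_i+g_i\Big(\sum_{j\in A_i}d_j\sigma_j\Big)+\sum_{j\in A_i}d_jc_{ij}\Big).$$

We call the demands *$\rho$-seasonal* if

$$\sigma_{jt}\le\rho\,\sigma_{j't}\qquad\text{for all } j,j',t. \tag{1}$$

The seasonal demands of [17] are the case $\rho=1$. If every $d_{jt}$ is within 50% of $\bar\sigma_td_j$ for a common vector $\bar\sigma$, then the demands are 3-seasonal. For $K>0$, let $\gamma(K)$ be the root of $\gamma=1+Ke^{-\gamma}$, and put

$$\alpha_*=\gamma(2)\approx1.463,\qquad \Gamma(\rho)=\gamma(\max\{2,\rho-1\}).$$

We prove that, for fixed $\rho$ and $\epsilon>0$, the factor $\Gamma(\rho)+\epsilon$ is achievable in deterministic polynomial time (Theorem 3.9). No factor below $\Gamma(\rho)$ is achievable unless $P=NP$ (Theorem 2.1). The threshold equals $\alpha_*$ up to $\rho=3$ and stays below 1.52 up to $\rho=3.37$. It is about 2.10 at $\rho=10$ and grows as $\ln\rho-\ln\ln\rho+o(1)$. Our running time contains a factor $n^{O(\rho^3/\epsilon^2)}$, so the algorithm of [17] is much faster where it applies.

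For the metric uncapacitated facility location (UFL) problem, Guha and Khuller [9] established the lower bound $\alpha_*$, and the best upper bound was long the 1.488 of Li [12]. OpenAI [16], building on the iterative rounding of Byrka et al. [4], recently obtained a $k$-median algorithm that yields $\alpha_*+\epsilon$ for the UFL problem (see [5]). Hajiaghayi et al. [11] then removed the $\epsilon$.

With seasonal demands, the cost of a facility is a concave function of one variable. Such costs reduce to the UFL problem at a loss of $1+\epsilon$ (see [10, 14, 17]). Our upper bound at $\rho=1$ is therefore a consequence of earlier work. For $\rho>1$, one can apply the same algorithms after replacing every pattern by the coordinatewise maximum of the patterns. This guarantees $\rho\alpha_*+\epsilon$, which is about 4.39 at $\rho=3$. Table 1 compares these results.

TABLE 1. Approximation factors for the UFLPP problem and related problems.

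| Reference | Problem | Approximation factor |
|---|---|---|
| Romeijn et al. [17] | UFLPP, $\rho=1$ | 1.52 |
| Magnanti and Stratila [14] | UFL with concave facility costs | $1.4991+\epsilon$ |
| Li [12] | UFL | 1.488 |
| OpenAI [16], see [5] | UFL | $\alpha_*+\epsilon$ |
| Hajiaghayi et al. [11] | UFL | $\alpha_*$ |
| Consequence of [11, 14] | UFLPP, $\rho\ge1$ | $\rho\alpha_*+\epsilon$ |
| This paper | UFLPP, $\rho\le3$ | $\alpha_*+\epsilon$ |
| This paper | UFLPP, fixed $\rho>3$ | $\gamma(\rho-1)+\epsilon$ |

Two difficulties arise when $\rho>1$. The first concerns production planning. For a known demand vector, an optimal production schedule can be found by dynamic programming [21, 22]. However, the schedule now depends on which customers are served, and choosing customers and schedule together is NP-hard for general demands [20]. We show that a sample of customers, of size independent of $T$, determines a nearly optimal schedule. Enumerating small samples is a familiar device (see, e.g., [13]). To avoid a dependence on $T$, we use a cost allocation of the kind studied in lot-sizing games [8, 19].

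The second difficulty is that the resulting location problem is not metric. It does satisfy a one-sided triangle inequality once the alternatives are sorted by price. Shmoys et al. [18] used an ordering of the facilities in a related way. We give a rounding algorithm for this weaker condition, whose analysis does not rely on [4, 11, 16].

Section 2 proves the lower bound. Section 3 reduces the UFLPP problem to an ordered facility location problem and develops the algorithm. Section 4 concludes.

## 2. HARDNESS OF THE UFLPP PROBLEM WITH NEARLY SEASONAL DEMANDS

We first determine which guarantee one can hope for. Dinur and Steurer [7] proved that, for every fixed $\theta<1$, unweighted set cover on $n$ elements has no polynomial-time $\theta\ln n$-approximation algorithm unless $P=NP$. We combine this with the argument of Guha and Khuller [9], encoding the sets in the demands when $\rho>3$.

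**Theorem 2.1.** *Fix $\rho\ge1$ and $1\le\lambda<\Gamma(\rho)$. Unless $P=NP$, the UFLPP problem with $\rho$-seasonal demands has no polynomial-time $\lambda$-approximation algorithm, even with linear production and holding costs.*

**Proof.** By continuity of $\Gamma$, we may assume that $\rho$ is rational. Put $K=\max\{2,\rho-1\}$ and $\gamma=\gamma(K)$. Given sets $S_1,\dots,S_m$, create a facility for each set and a customer for each element. We arrange that serving $j$ from $i$ costs $1$ if $j\in S_i$ and $K+1$ otherwise.

- If $\rho\le3$, use one period, unit demands, no production or holding costs, and connection costs 1 and 3. These are metric.
- If $\rho>3$, use zero connection costs and $T=m+1$. For $t\le m$, let $d_{jt}=1$ if $j\in S_t$ and $d_{jt}=\rho$ otherwise. Choose $d_{j,m+1}$ so that $d_j=(\rho+1)m$. Then $d_{j,m+1}\in[m,\rho m]$, so (1) holds. Let every unit holding cost be 1. At facility $i$, let production cost 1 per unit in period $i$ and nothing in other periods. Serving $j$ from $i$ then costs $d_{ji}$.

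For $b=\gamma-1$, the minimum over $x\ge0$ of $bx+1+Ke^{-x}$ is attained at $x=\gamma$ and equals $\gamma(b+1)$. Hence there are a rational $b>0$ and a constant $\theta\in(0,1)$ with

$$\theta\,(bx+1+Ke^{-x})\ge\lambda(b+1)\qquad\text{for all }x\ge0. \tag{2}$$

Let $k$ be the size of a smallest cover; we try every value. While $n'>0$ elements remain uncovered, build the above instance on them, with all opening costs equal to $bn'/k$. Its optimum is at most $(b+1)n'$. Suppose that a $\lambda$-approximation algorithm opens $xk$ facilities, whose sets miss a fraction $u$ of these elements. Then $x>0$ and

$$bx+1+Ku\le\lambda(b+1).$$

Applying (2) at $x/\theta$ shows that $u\le e^{-x/\theta}$. Add the chosen sets to the cover and repeat.

Every iteration covers a new element. Each iteration except the last uses at most $\theta k\ln(1/u)$ sets, and these bounds sum to at most $\theta k\ln n$. The last uses at most $k\lambda(b+1)/b$ sets. We have thus approximated set cover within $\theta\ln n+O(1)$, which implies $P=NP$. ■

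## 3. APPROXIMATING THE UFLPP PROBLEM WITH NEARLY SEASONAL DEMANDS

Condition (1) becomes weaker as $\rho$ grows, so we assume from now on that $\rho\ge3$. Fix a rational $\epsilon\in(0,1]$. By changing units, we may assume that the demands are integers. Let $D=\sum_jd_j$.

We begin by making the costs piecewise linear, as in [14]. Let $G$ be the grid given by $z_0=0$ and $z_{l+1}=\max\{z_l+1,\lfloor(1+\epsilon)z_l\rfloor\}$, cut off so that its last point is $D$. It has polynomial size. Every integer in $[1,D]$ has grid points at or below it and at or above it within a factor of $1+\epsilon$.

Replace each $P_{it}$ and $H_{it}$ by its linear interpolant on $G$, extended as a constant beyond $D$. At integers in $[0,D]$, this lowers the function by a factor of at most $1+\epsilon$. Concave lot-sizing has an optimal solution in which all quantities are sums of demands [21, 22], so the same holds for the cost of every assignment. We work with the interpolated costs until Theorem 3.9.

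Each cost function is now the minimum of polynomially many affine *pieces*, all with nonnegative slope and intercept. A *plan* for facility $i$ selects one piece of each of its cost functions. Let $F$ be the sum of the selected intercepts, and let $b_t$ and $h_t$ be the selected production and holding slopes. The plan supplies period $t$ at the *price* $a_t$, where

$$a_1=b_1,\qquad a_t=\min\{b_t,\ a_{t-1}+h_{t-1}\}.$$

We write $\ell(w)=F+a^\top w$ for the cost of plan $\ell$. Exchanging the order of minimization gives

$$g_i(w)=\min_\ell \ell(w).$$

Thus $g_i$ is continuous, concave, and nondecreasing, with $g_i(0)=0$. It is also subadditive, because schedules can be added and each $P_{it}$ and $H_{it}$ is subadditive. An optimal plan for a given $w$ is found by solving the lot-sizing problem and selecting the active pieces.

The first lemma divides $g_i(w)$ among the periods in such a way that no part of the demand can be met for less than its share.

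**Lemma 3.1.** *For every $w\in\mathbb R_+^T$, there are $\pi_1,\dots,\pi_T\ge0$ with $\sum_t\pi_t=g_i(w)$ and*

$$g_i(\xi_1w_1,\dots,\xi_Tw_T)\ge\sum_t\xi_t\pi_t\qquad\text{for all }\xi\in[0,1]^T.$$

**Proof.** Let $w^t=(w_1,\dots,w_t,0,\dots,0)$ and $\pi_t=g_i(w^t)-g_i(w^{t-1})$. These numbers are nonnegative and sum to $g_i(w)$. By continuity, we may assume that $w>0$. It suffices to show that every plan $\ell$ satisfies

$$\sum_t(\pi_t-a_tw_t)^+\le F, \tag{3}$$

since then $F+\sum_t\xi_ta_tw_t\ge\sum_t\xi_t\pi_t$.

Call period $t$ *heavy* if $\pi_t>a_tw_t$. Divide the heavy periods into maximal intervals $[s,t]$ in which $a_l\ne b_l$ for all $s<l\le t$. Fix such an interval, and let $\ell'$ be an optimal plan for $w^{s-1}$, with prices $a'$. We copy some pieces of $\ell$ into $\ell'$.

- If $a_s=b_s$, copy the production piece of period $s$ and the holding pieces of periods $s,\dots,t-1$.
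- Otherwise, copy the holding pieces of periods $s-1,\dots,t-1$. In this case $s>1$ and, by maximality, period $s-1$ is not heavy. Therefore
$$a'_{s-1}w_{s-1}=\ell'(w^{s-1})-\ell'(w^{s-2})\le\pi_{s-1}\le a_{s-1}w_{s-1},$$
so $a'_{s-1}\le a_{s-1}$.

In both cases, the prices before period $s$ do not change, and the new price in each period $l\in[s,t]$ is at most $a_l$. Evaluating the new plan at $w^t$ shows that $\sum_{l=s}^t(\pi_l-a_lw_l)$ is at most the sum of the copied intercepts. Different intervals copy different pieces, so summing over the intervals gives (3). ■

Let $\kappa=\lceil\rho^3/\epsilon^2\rceil$. For every $z\in G$ and every sequence $j_1,\dots,j_\kappa$ of customers, compute an optimal plan of facility $i$ for the vector $(z/\kappa)(\sigma_{j_1}+\dots+\sigma_{j_\kappa})$. We call these $|G|n^\kappa$ plans the *catalog* of facility $i$.

**Lemma 3.2.** *Let $A$ be a nonempty set of customers, and let $w^A=\sum_{j\in A}d_j\sigma_j$. Some plan $\ell$ in the catalog of facility $i$ has $\ell(w^A)\le(1+\epsilon)^2g_i(w^A)$.*

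**Proof.** Let $d_A=\sum_{j\in A}d_j$. Choose $z\in G$ with $d_A\le z\le(1+\epsilon)d_A$, and put $w=(z/d_A)w^A$. Then $g_i(w)\le(1+\epsilon)g_i(w^A)$, and every plan has $\ell(w^A)\le\ell(w)$. It suffices to find a catalog plan with $\ell(w)\le(1+\epsilon)g_i(w)$. Periods with $w_t=0$ have no demand from any customer in $A$, and we omit them from the sums below.

Draw $j_1,\dots,j_\kappa$ independently from $A$, with probabilities $d_j/d_A$. Let $\hat w=(z/\kappa)\sum_l\sigma_{j_l}$, and let $\ell$ be the catalog plan for this sample. We have $\mathbb E\hat w=w$, and (1) gives $w/\rho\le z\sigma_j\le\rho w$ for all $j$. Hence $\operatorname{Var}\hat w_t\le\rho w_t^2/\kappa$, and the relative shortfall $\Delta_t=(1-\hat w_t/w_t)^+$ satisfies

$$\Delta_t\le1-1/\rho,\qquad \mathbb E\Delta_t\le\sqrt{\rho/\kappa}\le\epsilon/\rho.$$

Put $\xi_t=1-\Delta_t/(1-1/\rho)\in[0,1]$, so that $\hat w_t\ge w_t/\rho+(1-1/\rho)\xi_tw_t$. The function $\ell$ is affine, nondecreasing, and at least $g_i$. Lemma 3.1 therefore gives

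$$g_i(\hat w)=\ell(\hat w)\ge\frac{\ell(w)}\rho+\Big(1-\frac1\rho\Big)\sum_t\xi_t\pi_t=\frac{\ell(w)}\rho+\Big(1-\frac1\rho\Big)g_i(w)-\sum_t\pi_t\Delta_t.$$

By concavity, $\mathbb Eg_i(\hat w)\le g_i(w)$. Taking expectations yields

$$\mathbb E\ell(w)\le g_i(w)+\rho\sum_t\pi_t\,\mathbb E\Delta_t\le(1+\epsilon)g_i(w).$$

Some sample attains this bound. ■

We can now treat each facility together with one of its catalog plans as a separate location.

**Definition 3.3.** Consider sites $k=1,2,\dots$ with opening costs $\phi_k\ge0$, customers with positive integer demands $d_j$, and unit assignment costs $e_{kj}\ge0$. A nonempty set $S$ of sites costs $\sum_{k\in S}\phi_k+\sum_jd_j\min_{k\in S}e_{kj}$. This facility location instance is *$K$-ordered* if

$$e_{hj'}\le e_{kj'}+K\max\{e_{hj},e_{kj}\}\qquad\text{for all } h\le k\text{ and all } j,j'. \tag{4}$$

A metric instance is 2-ordered under every numbering of its sites. Condition (4) only limits the loss from replacing a site by an earlier one.

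**Lemma 3.4.** *For fixed $\rho\ge3$ and $\epsilon$, a $\rho$-seasonal instance with interpolated costs can be transformed in polynomial time into a $(\rho-1)$-ordered instance whose optimum is at most $(1+\epsilon)^2$ times as large. Each solution of the new instance yields a UFLPP solution of no greater cost.*

**Proof.** Create a site $k$ for each facility $i$ and each plan $F+a^\top w$ in its catalog. Set

$$\phi_k=f_i+F,\qquad c_{kj}=c_{ij},\qquad e_{kj}=c_{kj}+a^\top\sigma_j.$$

The bound on the optimum follows by applying Lemma 3.2 to each open facility of an optimal solution. Conversely, send each customer to the facility that underlies its site. By subadditivity of $g_i$, this does not increase the cost.

Let $\lambda_k=\min_ja^\top\sigma_j$, and number the sites so that $\lambda_k$ is nondecreasing. By (1), we have $\lambda_k\le e_{kj}-c_{kj}\le\rho\lambda_k$. For $h\le k$, it follows that

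$$\begin{aligned}e_{hj'}-e_{kj'}&\le c_{hj}+c_{kj}+\rho\lambda_h-\lambda_k\\&\le(c_{hj}+\lambda_h)+\big(c_{kj}+(\rho-2)\lambda_k\big)\le e_{hj}+(\rho-2)e_{kj}.\end{aligned}$$

The last step uses $\rho\ge3$. This proves (4) with $K=\rho-1$. ■

### 3.1. An Approximation Algorithm for Ordered Facility Location

Consider a $K_0$-ordered instance, where $K_0\ge2$ is fixed. Let $(x,y)$ be an optimal solution of the relaxation

$$\mathrm{LP}=\min\Big\{\sum_k\phi_ky_k+\sum_{k,j}d_je_{kj}x_{kj}:\ \sum_kx_{kj}=1,\ 0\le x_{kj}\le y_k\le1\Big\}.$$

If $\mathrm{LP}=0$, opening the support of $y$ is optimal. Otherwise, add $\epsilon\,\mathrm{LP}/\sum_jd_j$ to every $e_{kj}$. This preserves (4), raises the cost of $(x,y)$ to $(1+\epsilon)\mathrm{LP}$, and ensures that $e_{\min}=\min_{k,j}e_{kj}>0$.

Informally, the algorithm visits the sites in order while maintaining a distribution over partial solutions. Each partial solution opens the current site with probability proportional to a power of the largest saving that the site offers any customer. The constant of proportionality is chosen so that the overall opening probability follows the scaled LP solution.

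Opening with a probability that grows with distance goes back to Meyerson [15]; see also [2]. Calibrating a rule against the distribution of its own past appears in Alaei [1]. We keep the distribution small by passing to basic solutions, as in [3, 16].

**Parameters.** Choose $K>K_0$ so that $\gamma=\gamma(K)$ is at most $\gamma(K_0)+\epsilon$ and

$$\nu=\gamma-1+e^{-\gamma}$$

is rational. Choose rationals $\bar\gamma\in[\gamma,\gamma+\epsilon]$ and $\beta>1$ with $\beta^\nu K_0\le K$.

**Rounds.** We split the sites in the usual way [6]. For each site $k$, cut $[0,\bar\gamma y_k]$ at the integers and at the points $\bar\gamma x_{kj}$. Each resulting interval of positive length is a *round* $s$, with site $k(s)=k$ and length $\eta_s\in(0,1]$. Number the rounds $1,\dots,N$ so that $k(s)$ is nondecreasing. Let $R_j$ consist of the rounds that lie in the intervals $[0,\bar\gamma x_{kj}]$. Then

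$$\sum_{s\in R_j}\eta_s=\bar\gamma,\qquad\sum_{s\in R_j}\eta_se_{k(s)j}=\bar\gamma\sum_ke_{kj}x_{kj}. \tag{5}$$

**Histories.** A *history* $\omega$ records a bit $\omega_s$ for each completed round, where $\omega_s=1$ means that round $s$ opens its site. A site may be opened more than once. Let $X_j(\omega)$ be the least $e_{kj}$ over the opened sites. If no site is open, put $X_j(\omega)=\phi_1+\max_{k,j'}e_{kj'}$. Thus $X_j$ never increases along a history.

For a history of the first $s-1$ rounds, let $v_s(\omega)$ be the least integer power of $\beta$ such that

$$v_s^\nu\ge\max\Big\{e_{\min},\ \max_{j'}\big(X_{j'}(\omega)-e_{k(s)j'}\big)\Big\}.$$

By this definition and (4), every customer $j$ satisfies

$$X_j(\omega)\le e_{k(s)j}+v_s^\nu, \tag{6}$$

$$v_s^\nu\le K\max\{e_{hj},e_{k(s)j}\}\quad\text{for every site }h\text{ opened in }\omega. \tag{7}$$

Round $s$ will open its site with probability $q_s(\omega)=\min\{1,\tau_sv_s(\omega)\}$, where $\tau_s$ is common to all histories. On longer histories, $v_s$ and $q_s$ are evaluated at the first $s-1$ bits.

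**Tracked quantities.** A history *hits* customer $j$ if $\omega_s=1$ for some $s\in R_j$, and *misses* $j$ otherwise. We track the following functions of a history:

1. The bit $\omega_s$, for each completed round $s$.
2. For each $j$, the *surplus* $Z_j$. This is the sum of the values $e_{k(s)j}$ over $s\in R_j$ with $\omega_s=1$, minus the smallest of them. It is zero if $j$ is missed.
3. For each $j$ and each completed $s\in R_j$, the quantity $M_{js}$. It is zero if $j$ is hit. Otherwise, it is the product of $(1-q_l)^{-1}$ over the completed rounds $l\in R_j$ with $l>s$.

---

**Rounding Algorithm**

**Step 0:** Let $\mu$ be concentrated on the empty history, and set $s=1$.

**Step 1:** Let $\tau_s$ be the least integer power of $1+\epsilon$ for which $\bar\eta_s:=\mathbb E_\mu q_s$ is at least $\eta_s$.

**Step 2:** Replace each history $\omega$ by $(\omega,1)$ and $(\omega,0)$, with probabilities $\mu(\omega)q_s(\omega)$ and $\mu(\omega)(1-q_s(\omega))$. Discard histories of probability zero.

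**Step 3:** Replace $\mu$ by a distribution on at most $(n+1)(N+1)$ of its histories that gives every tracked quantity the same expectation. If $s<N$, increase $s$ by one and go to Step 1.

**Step 4:** Choose a history in the support of $\mu$ that minimizes $\sum_s\phi_{k(s)}\omega_s+\sum_jd_jX_j$. Return its opened sites, or site 1 if there are none.

---

In every retained history, $\omega_s=0$ implies $q_s<1$, so $M_{js}$ is well defined. Dividing $\tau_s$ by $1+\epsilon$ lowers $q_s$ by at most that factor. The minimality of $\tau_s$ therefore gives

$$\eta_s\le\bar\eta_s\le(1+\epsilon)\eta_s. \tag{8}$$

**Lemma 3.5.** *For fixed $K_0$ and $\epsilon$, the Rounding Algorithm runs in deterministic polynomial time.*

**Proof.** The number of rounds is polynomial. Each $v_s$ is a power of $\beta$ with a polynomially bounded exponent, and it can be found exactly because $\nu$ is a fixed rational. The value $\tau_s$ exists and lies between $\eta_s/\max v_s$ and $(1+\epsilon)/\min v_s$. Hence the $q_s$ and all tracked quantities have polynomial encoding length, regardless of the encoding length of $\mu$.

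Step 3 imposes at most $N+n+nN+1$ linear equations on nonnegative probabilities, and the current distribution satisfies them. A basic feasible solution has the required support size.

Finally, consider a common denominator of the probabilities. Step 2 multiplies it by the denominators of polynomially many values $q_s$. Step 3 multiplies it by a subdeterminant of the constraint matrix, once the rows are scaled to integers. Its encoding length thus grows by a polynomial additive amount in each round. ■

The analysis uses two scalar inequalities. The second one dictates our choice of $\nu$.

**Lemma 3.6.** *Let $K\ge2$, $\gamma=\gamma(K)$, and $\nu=\gamma-1+e^{-\gamma}$.*

*(a) For all $z>\gamma$ and $t>0$,*
$$\left(\frac{(z/t-1)^+}{z-1}\right)^{1/\nu}\ge1-\frac{z(t-1)}{\nu(z-1)}.$$

*(b) For all $u>0$,*
$$e^\gamma u^\nu-1\le e^{1-u}(e^{\gamma u}-1).$$

**Proof.** (a) Note that $z>\max\{1,\nu\}$. Put $x=z(t-1)/(z-1)$. The claim is trivial if $x\ge\nu$, so assume that $x<\nu$. Since $t=1+x-x/z\le e^{x-x/z}$,

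$$\frac{z/t-1}{z-1}=\frac{1-x/z}{t}\ge(1-x/z)e^{x/z-x}.$$

It remains to show that

$$\ln(1-x/z)+x/z-x-\nu\ln(1-x/\nu)\ge0.$$

The left side vanishes at $x=0$. Its derivative is $x/(\nu-x)-x/(z(z-x))$, which has the sign of $x$ because $z(z-x)>\nu-x>0$.

(b) Put $\zeta=e^{-\gamma}$, so that $\gamma-1=K\zeta$ and $\nu=(K+1)\zeta$. Since $\gamma>1.46$, we have $\zeta<1/4$ and $\nu>2/3$. The claim is equivalent to $\Psi(u)u^{-\nu}\ge1$, where

$$\Psi(u)=e^{(\gamma-1)(u-1)}+\zeta(1-e^{1-u}).$$

Equality holds at $u=1$. With $x=u-1$, the derivative of $\Psi(u)u^{-\nu}$ is $\zeta u^{-\nu-1}J(x)$, where

$$J(x)=(Kx-1)e^{(\gamma-1)x}+(1+\nu+x)e^{-x}-\nu.$$

It suffices to show that $J\ge0$ on $[0,\infty)$ and $J\le0$ on $(-1,0)$. We have $J(0)=0$, and for $x\ge0$,

$$J'(x)=K\big(1-\zeta+(\gamma-1)x\big)e^{(\gamma-1)x}-(\nu+x)e^{-x}\ge\tfrac34K-\max\{1,\nu\}\ge0.$$

For $0<t<1$, the inequality $1-e^{-t}\le t$ gives

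$$e^{-t}J(-t)\le1+(\nu-1)t-(1+Kt)e^{-\gamma t}.$$

We therefore need $\chi(t)=\ln(1+Kt)-\ln(1+(\nu-1)t)-\gamma t$ to be nonnegative on $[0,1]$. Now $\chi(0)=\chi(1)=0$, and $\chi$ is concave provided that

$$\frac{|\nu-1|}{1+(\nu-1)t}\le\frac K{1+Kt}.$$

If $\nu\ge1$, this follows from $\nu-1\le K$. If $\nu<1$, the left side is at most $(1-\nu)/\nu<1/2$, while the right side is at least $2/3$. ■

We now bound the assignment cost. The idea is to charge a customer for every opening in its rounds, although it uses at most one. The resulting surplus pays for the histories that miss the customer.

**Lemma 3.7.** *Under the final distribution, every customer $j$ satisfies $\mathbb EX_j\le\sum_{s\in R_j}\bar\eta_se_{k(s)j}$.*

**Proof.** Drop the index $j$, relabel the rounds of $R_j$ in order as $1,\dots,L$, and write $e_l$ for the assignment cost in round $l$. The other rounds and Step 3 leave the expectations of $\omega_l$, $Z$, and $M_l$ unchanged. They also preserve the probability of a miss, because its indicator is the most recent $M_l$.

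Let $p_l$ be the probability of a miss after round $l$, with $p_0=1$. Put $p=p_L$ and $\bar p=1-p>0$. Let $U$ be the event that the final history misses the customer. Outside $U$ we have $X\le\sum_le_l\omega_l-Z$, and on $U$ the right side is zero. As $\mathbb E\omega_l=\bar\eta_l$, it suffices to prove

$$\mathbb E[\mathbf 1_UX]\le\mathbb EZ. \tag{9}$$

We may assume that $p>0$.

*The surplus.* Let $\mathbb E_l$ denote expectation at the start of round $l$, and let $w_l=\mathbb E_l[\mathbf 1_{\rm hit}\,q_l]$. Then $\bar\eta_l=w_l+p_{l-1}-p_l$. By (5) and (8),

$$W:=\sum_lw_l\ge\gamma-\bar p>0.$$

A round with $w_l=0$ does not change $\mathbb EZ$. If $w_l>0$, write the increase of $\mathbb EZ$ in round $l$ as $w_lr_l$.

Suppose that round $l$ opens its site in a history that already hits the customer. Then $Z$ grows by $\max\{e_l,e'\}$, where $e'$ is the least cost among the earlier openings in $R_j$. Hence $r_l\ge e_l>0$. By (7), the bound $v_l\ge q_l/\tau_l$, and Jensen's inequality, we also have

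$$Kw_lr_l\ge\mathbb E_l[\mathbf 1_{\rm hit}\,q_lv_l^\nu]\ge\tau_l^{-\nu}\,\mathbb E_l[\mathbf 1_{\rm hit}\,q_l^{1+\nu}]\ge\tau_l^{-\nu}w_l\Big(\frac{w_l}{1-p_{l-1}}\Big)^\nu. \tag{10}$$

Let $r=\mathbb EZ/W$, the average of the $r_l$ with weights $w_l/W$.

*A costly miss has passed up many chances to open.* Consider a final history in $U$. Each $q_l$ is less than 1, so $v_l=q_l/\tau_l$. Whenever $w_l>0$, inequalities (6) and (10) and the monotonicity of $X$ give

$$X\le e_l+v_l^\nu\le r_l\left(1+K\Big(\frac{(1-p_{l-1})q_l}{w_l}\Big)^\nu\right).$$

Solving for $q_l$ and summing, we obtain

$$Y:=\sum_{l=1}^L(1-p_{l-1})q_l\ge\sum_{l:w_l>0}w_l\Big(\frac{(X/r_l-1)^+}K\Big)^{1/\nu}.$$

Suppose that $X>\gamma r$, and define $u>0$ by $X/r=1+Ku^\nu$. Apply Lemma 3.6(a) with $z=X/r$ and $t=r_l/r$. These values of $t$ have weighted average 1, so

$$Y\ge Wu\ge(\gamma-\bar p)u.$$

The weighted arithmetic–geometric mean inequality gives

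$$e^{\gamma u}=p\cdot\frac1p+\bar p\cdot\frac{e^{\gamma u}-1}{\bar p}\ge p^{-p}\Big(\frac{e^{\gamma u}-1}{\bar p}\Big)^{\bar p}.$$

That is, $e^{\gamma u}-1\le\bar p\,p^{p/\bar p}e^{\gamma u/\bar p}$. Using $K=(\gamma-1)e^\gamma$ and Lemma 3.6(b), we find

$$\frac{X/r-\gamma}{\gamma-1}=e^\gamma u^\nu-1\le e^{1-u}(e^{\gamma u}-1)\le e\,\bar p\,p^{p/\bar p}\,e^{(\gamma-\bar p)u/\bar p}.$$

Consequently,

$$\frac{X/r-\gamma}{\gamma-1}\le e\,\bar p\,p^{p/\bar p}\,e^{Y/\bar p}. \tag{11}$$

This also holds when $X\le\gamma r$, and hence on all of $U$.

*Passing up many chances is unlikely.* Just after round $s$, we have $\mathbb EM_s=p_s$. A later round $l$ multiplies $M_s$ by $(1-q_l)^{-1}$ with probability $1-q_l$ and by zero otherwise, so $\mathbb EM_s$ never increases. Since $e^q\le(1-q)^{-1}$ for $q<1$, the final distribution satisfies

$$\mathbb E\Big[\mathbf 1_U\exp\sum_{l>s}q_l\Big]\le p_s.$$

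Write $Y=\sum_{s=1}^L(p_{s-1}-p_s)\sum_{l>s}q_l$. The weights $(p_{s-1}-p_s)/\bar p$ are nonnegative and sum to 1. Hölder's inequality gives

$$\begin{aligned}\mathbb E\big[\mathbf 1_Ue^{Y/\bar p}\big]&\le\exp\Big(\frac1{\bar p}\sum_s(p_{s-1}-p_s)\ln p_s\Big)\\&\le\exp\Big(\frac1{\bar p}\int_p^1\ln z\,dz\Big)=e^{-1}p^{-p/\bar p}.\end{aligned} \tag{12}$$

Combining (11) and (12), we conclude that

$$\mathbb E[\mathbf 1_UX]\le r\big(\gamma p+(\gamma-1)\bar p\big)=r(\gamma-\bar p)\le rW=\mathbb EZ.$$

This is (9). ■

**Theorem 3.8.** *For all fixed $K_0\ge2$ and $\epsilon>0$, the $K_0$-ordered facility location problem has a deterministic polynomial-time $(\gamma(K_0)+\epsilon)$-approximation algorithm.*

**Proof.** By (8), the final expectation of $\sum_s\phi_{k(s)}\omega_s$ is at most $(1+\epsilon)\bar\gamma\sum_k\phi_ky_k$. By Lemma 3.7, (5), and (8), we have $\mathbb EX_j\le(1+\epsilon)\bar\gamma\sum_ke_{kj}x_{kj}$. Allowing for the perturbation of the assignment costs, the history chosen in Step 4 has value at most

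$$(1+\epsilon)^2(\gamma(K_0)+2\epsilon)\,\mathrm{LP}.$$

The returned solution costs no more than this value. If the history opens no site, this follows from the definition of $X_j$. Lemma 3.5 bounds the running time, and rescaling $\epsilon$ completes the proof. ■

Our main result follows.

**Theorem 3.9.** *For all fixed $\rho\ge1$ and $\epsilon>0$, the UFLPP problem with $\rho$-seasonal demands has a deterministic polynomial-time $(\Gamma(\rho)+\epsilon)$-approximation algorithm. In particular, the factor is $\alpha_*+\epsilon$ for $\rho\le3$.*

**Proof.** Replace $\rho$ by $\max\{3,\rho\}$, interpolate the costs, and apply Lemma 3.4. Solve the resulting instance by Theorem 3.8 with $K_0=\rho-1$. The assignment obtained, with optimal production at each facility, has original cost at most $(1+\epsilon)^3(\Gamma(\rho)+\epsilon)$ times the optimum. Now rescale $\epsilon$. ■

### 3.2. A Result for General Demands with Ordered Linear Costs

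Theorem 3.8 also applies to a class with unrestricted demands, for which Romeijn et al. [17, Theorem 2.3] obtained a factor of 6 from the algorithm of [18].

**Corollary 3.10.** *Suppose that production and holding costs are linear, and that in every period their unit rates are nondecreasing in the facility index. For arbitrary demands and every fixed $\epsilon>0$, the UFLPP problem then has a deterministic polynomial-time $(\alpha_*+\epsilon)$-approximation algorithm.*

**Proof.** Facility $i$ has a single plan, with no fixed charge and with price vector $a^i$. The price recursion gives $a^h\le a^i$ for $h\le i$. The problem is thus a facility location problem with $e_{ij}=c_{ij}+(a^i)^\top\sigma_j$. For $h\le i$,

$$e_{hj'}-e_{ij'}\le c_{hj'}-c_{ij'}\le c_{hj}+c_{ij}\le2\max\{e_{hj},e_{ij}\}.$$

The instance is 2-ordered, and Theorem 3.8 applies. ■

This class contains the metric UFL problem, so $\alpha_*$ cannot be lowered unless $P=NP$.

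## 4. SUMMARY AND CONCLUDING REMARKS

Assuming $P\ne NP$, we have shown that the approximation threshold of the UFLPP problem with $\rho$-seasonal demands is $\Gamma(\rho)$ for every fixed $\rho$. For $\rho\le3$, the problem can be approximated as well as metric facility location, up to an arbitrarily small loss. For $\rho>3$, the differences between the patterns determine the threshold, even when all connection costs are zero.

The main open issue is efficiency. Our catalogs have $|G|n^{\kappa}$ plans, and we do not know whether the same guarantee can be reached with an exponent that is independent of $\rho$ and $\epsilon$. We also do not know whether the factor $\Gamma(\rho)$ itself is attainable, as $\alpha_*$ is for the UFL problem [11].

## REFERENCES

[1] S. Alaei, Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers, *SIAM J Comput* 43 (2014), 930–972.

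[2] D. Arthur and S. Vassilvitskii, k-means++: The advantages of careful seeding, *Proc 18th ACM-SIAM Symp Discr Algorithms (SODA)*, 2007, pp. 1027–1035.

[3] N. Buchbinder and M. Feldman, Deterministic algorithms for submodular maximization problems, *ACM Trans Algorithms* 14 (2018), Article 32.

[4] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang, $k$-Clustering via iterative randomized rounding, arXiv:2604.06046, 2026.

[5] J. Byrka, Y. Guo, Y.S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang, Iterative randomized rounding for $k$-median in general and Euclidean metrics, arXiv:2610.31229, 2026.

[6] F. Chudak and D. Shmoys, Improved approximation algorithms for the uncapacitated facility location problem, *SIAM J Comput* 33 (2003), 1–25.

[7] I. Dinur and D. Steurer, Analytical approach to parallel repetition, *Proc 46th ACM Symp Theory Comput (STOC)*, 2014, pp. 624–633.

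[8] M. Gopaladesikan, N. Uhan, and J. Zou, A primal-dual algorithm for computing a cost allocation in the core of economic lot-sizing games, *Oper Res Lett* 40 (2012), 453–458.

[9] S. Guha and S. Khuller, Greedy strikes back: Improved facility location algorithms, *J Algorithms* 31 (1999), 228–248.

[10] M. Hajiaghayi, M. Mahdian, and V. Mirrokni, The facility location problem with general cost functions, *Networks* 42 (2003), 42–47.

[11] M. Hajiaghayi, M. Mahdian, and V. Mirrokni, Metric facility location at the approximation threshold, arXiv:2611.35229, 2026.

[12] S. Li, A 1.488 approximation algorithm for the uncapacitated facility location problem, *Inform Comput* 222 (2013), 45–58.

[13] R. Lipton, E. Markakis, and A. Mehta, Playing large games using simple strategies, *Proc 4th ACM Conf Electronic Commerce (EC)*, 2003, pp. 36–41.

[14] T. Magnanti and D. Stratila, Separable concave optimization approximately equals piecewise-linear optimization, arXiv:1201.3148, 2012.

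[15] A. Meyerson, Online facility location, *Proc 42nd IEEE Symp Foundations Comput Sci (FOCS)*, 2001, pp. 426–431.

[16] OpenAI, The approximation threshold for metric $k$-median, preprint, github.com/openai/math, 2026.

[17] H.E. Romeijn, T.C. Sharkey, Z.-J.M. Shen, and J. Zhang, Integrating facility location and production planning decisions, *Networks* 55 (2010), 78–89.

[18] D. Shmoys, C. Swamy, and R. Levi, Facility location with service installation costs, *Proc 15th ACM-SIAM Symp Discr Algorithms (SODA)*, 2004, pp. 1088–1097.

[19] W. van den Heuvel, P. Borm, and H. Hamers, Economic lot-sizing games, *Eur J Oper Res* 176 (2007), 1117–1130.

[20] W. van den Heuvel, O.E. Kundakcioglu, J. Geunes, H.E. Romeijn, T.C. Sharkey, and A.P.M. Wagelmans, Integrated market selection and production planning: Complexity and solution approaches, *Math Program* 134 (2012), 395–424.

[21] A. Veinott, Minimum concave cost solutions of Leontief substitution models of multi-facility inventory systems, *Oper Res* 17 (1969), 262–291.

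[22] H. Wagner, A postscript to dynamic problems of the theory of the firm, *Naval Res Logist Q* 7 (1960), 7–12.
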